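# The Markov Property of Multidimensional Statistical Models for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extrapolation by the Wiener process needs only two of the known function values. We investigate how much of this property can be retained by a Gaussian field of $n$ variables, assumed only to be mean-square continuous and nondegenerate. For $n\ge2$, no such field has conditional means that involve a bounded number of values for all sets of trial points. For $n\ge3$, approximation fails as well, in two senses. For every field, predictors with a bounded sum of absolute weights have a fixed excess error on some sets of trial points; this is not true for $n=2$. For every homogeneous field whose spectral measure is not singular, the same holds for predictors that use a bounded number of values with arbitrary weights. On the other hand, if the trial points are restricted to the vertices of conforming longest-edge bisection partitions, the property can be retained exactly in every dimension. We construct a field whose conditional mean is linear and whose conditional variance is quadratic on each simplex of every such partition.

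**Keywords**—Global optimization, Statistical models, Markov property, Screening effect, Simplicial partitioning.

## 1. INTRODUCTION

One-dimensional algorithms based on the Wiener process [1] are cheap because of the Markov property. The conditional distribution of a function value is determined by the two neighboring trials, wherever the trials were made. For the usual random fields of several variables, all $k$ known values enter the conditional mean, and a matrix of order $k$ must be inverted.

A. Žilinskas and J. Žilinskas [2] avoided this difficulty by postulating a Markov property. In their model, the mean and the variance over a simplex depend only on its $n+1$ vertices; the mean is linear and the variance is quadratic. The model is a family of Gaussian variables, which is not derived from a random field by conditioning. Two questions arise.

*First.* Is there a Gaussian field whose conditional distributions are determined, exactly or nearly, by a bounded number of trials, for arbitrary trial points?

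*Second.* Is there such a field when the trial points are generated by simplicial partitioning?

The weak influence of distant observations is known as the screening effect, and it motivates approximations such as [3]. It has been proved for grids [4], for certain shrinking configurations [5], and for evenly spread points and covariances generated by elliptic operators [6]. Particular counterexamples are given in [5]. The closest negative result known to us is due to Fefferman, Israel and Luli [7]. They show that uniformly bounded extension operators for $L^{2,p}(\mathbb R^2)$, $p>2$, cannot use a bounded number of data values at each point. These results concern prescribed classes of covariances or function spaces, so they leave open whether a better field could be chosen.

In the present paper the first question is studied for all fields at once. The exact property is impossible for $n\ge2$ (Theorem 1). The approximate property with bounded weights is possible if and only if $n\le2$ (Theorems 2 and 3). For homogeneous fields with a nonsingular spectral measure, unbounded weights do not help when $n\ge3$ (Theorem 4). No isotropy, smoothness or rate of spectral decay is assumed. The second question has an affirmative answer in every dimension for conforming partitions obtained by bisecting longest edges (Theorem 5).

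Several ideas are borrowed. Theorem 1 is similar in spirit to Mairhuber's theorem on Haar systems [8]. Theorem 2 exploits the information carried by a normal derivative on a surface. This mechanism appears in Schwartz's counterexample to spectral synthesis [9] and in McKean's study of Lévy's Brownian motion [10]. The relation between spectral synthesis and Markov properties of Gaussian fields is developed in [11]. The field of Theorem 5 is a midpoint displacement series, like Lévy's construction of the Wiener process and the models of [12]. What is new there is a choice of variances that keeps the conditional variance exactly quadratic.

## 2. STATISTICAL MODEL

Let the feasible region $A\subset\mathbb R^n$ be compact and convex, with nonempty interior. A *model* is a centered, mean-square continuous Gaussian field $\xi_x$, $x\in A$, whose values at distinct points are linearly independent. A *design* is a finite set $X\subset A$ of trial points.

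Let $H(X)$ be the closed linear span of $\xi_y$, $y\in X$, with $\langle u,v\rangle=\mathbf E\,uv$, and let $P_X$ be the orthogonal projection onto it. We use this notation for infinite sets too, and put $\mathcal H=H(A)$. An element $u\in\mathcal H$ is identified with the continuous function $u(y)=\langle u,\xi_y\rangle$. Thus $u\perp H(X)$ means that $u$ vanishes on $X$. The conditional mean and variance of $\xi_x$ are

$$
P_X\xi_x=\sum_{y\in X}w_y\xi_y,\qquad s^2(x\mid X)=\|\xi_x-P_X\xi_x\|^2. \tag{1}
$$

A model is called *$N$-Markov* if, for all $X$ and $x$, at most $N$ weights in (1) are nonzero. The Wiener process on $[1,2]$ is 2-Markov. The postulate of [2] corresponds to $N=n+1$.

A model is called *almost Markov* if for every $\varepsilon>0$ there is an $N$ with the following property. For all $X$ and $x$, some predictor $\hat\xi=\sum_{y\in X}w_y\xi_y$ with at most $N$ nonzero weights satisfies

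$$
\|\xi_x-\hat\xi\|^2\le(1+\varepsilon)\,s^2(x\mid X). \tag{2}
$$

The weights may depend in any way on $x$ and $X$, but not on the observed values. In particular, the points used need not be the nearest ones.

If one can also require $\sum|w_y|\le N$, the model is called *stably almost Markov*. This sum is the factor by which errors in the function values can be amplified. It equals one for the weighted averages used in [2].

## 3. MARKOV PROPERTY

**THEOREM 1.** *If $n\ge2$, then no model is $N$-Markov for any $N$.*

**PROOF.** For $x\notin X$ put $u_X=\xi_x-P_X\xi_x$. This function vanishes on $X$ and is positive at $x$. For $y\notin X$,

$$
P_{X\cup\{y\}}\xi_x=P_X\xi_x+\frac{u_X(y)}{s^2(y\mid X)}\,(\xi_y-P_X\xi_y). \tag{3}
$$

Call the pair $(x,X)$ *full* if all weights in (1) are nonzero; $X$ may be empty. Deleting the points with zero weights makes any pair full and does not change $u_X$.

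Suppose that $(x,X)$ is full and that $u_X$ has a zero outside $X$. Since $n\ge2$, the set $A\setminus X$ is connected. Hence some zero $z\notin X$ is a limit of points $y$ with $u_X(y)\ne0$. As $y\to z$, all coefficients of the last term of (3) tend to zero. This proves the following statement.

(E) *If $(x,X)$ is full and $u_X$ has a zero outside $X$, then there are full pairs $(x,X\cup\{y\})$ with $u_{X\cup\{y\}}$ arbitrarily close to $u_X$.*

Assume that the model is $N$-Markov. If some $u_X$ takes a negative value, it has a zero outside $X$ by connectedness. Then (E) can be applied indefinitely while keeping a negative value, which is impossible. So all functions $u_X$ are nonnegative. By (3), all weights are nonnegative. Taking $X=\emptyset$ shows that all covariances are nonnegative too. Consequently, the weights in (1) satisfy

$$
0\le w_y\le\|\xi_x\|/\|\xi_y\|. \tag{4}
$$

Let $r$ be the largest size of the design in a full pair. Nearby points have positive covariance, so $r\ge1$. A design of $r+1$ points not containing $x$ has at most $r-1$ nonzero weights. Indeed, it cannot have $r+1$. If it had exactly $r$, the remaining point would be a zero to which (E) applies.

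Take a full pair $(x,X)$ with $|X|=r$, and let $y\notin X$ tend to a point of $X$. Each $P_{X\cup\{y\}}\xi_x$ has at most $r-1$ nonzero weights, and they are bounded by (4). A subsequence therefore converges to a combination of at most $r-1$ values on $X$. Its squared error is at most $s^2(x\mid X)$, so it equals $P_X\xi_x$. This contradicts the linear independence of the values on $X$. ∎

## 4. STABLE EXTRAPOLATION

To obtain lower bounds, we look for a random variable about which a design is informative, although the admissible predictors are almost uncorrelated with it.

**LEMMA 1.** *Let $u\in\mathcal H$, $u\ne0$, and $a>0$. There is $\delta>0$ with the following property. For every design $X$ with $\|P_Xu\|\ge a$ there is $x\in A$ such that every $\hat\xi\in H(X)$ with $|\langle u,\hat\xi\rangle|\le\delta$ satisfies*

$$
\|\xi_x-\hat\xi\|^2\ge s^2(x\mid X)+\delta^2/\|u\|^2 .
$$

**PROOF.** Choose a nonzero finite sum $u_0=\sum c_j\xi_{z_j}$ with $\|u-u_0\|\le a/2$, and put $\delta=a^2/(4\sum|c_j|)$. Then $\langle P_Xu,u_0\rangle\ge a^2/2$. Hence $|\langle u,P_X\xi_x\rangle|\ge2\delta$ for some $x=z_j$, and so $\|\hat\xi-P_X\xi_x\|\ge\delta/\|u\|$. The assertion follows from Pythagoras' theorem. ∎

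**THEOREM 2.** *Let $n\ge3$. For every model there is $c>0$ with the following property. For all sufficiently large $k$ there are a design $X_k$ of at most $k$ points and a point $x_k\in A$ such that*

$$
\Big\|\xi_{x_k}-\sum_{y\in X_k}w_y\xi_y\Big\|^2\ge s^2(x_k\mid X_k)+c
\qquad\text{whenever}\qquad \sum_{y\in X_k}|w_y|\le c\sqrt k .
$$

*In particular, no model is stably almost Markov.*

**PROOF.** *Step 1. Coordinates from $\mathcal H$.* Choose a small three-dimensional cube $Q$ in the interior of $A$, and $h_0\in\mathcal H$ positive on $Q$. Let $h_1,h_2,\dots$ be dense in $\mathcal H$, and put $g_i=h_i/h_0$. These functions separate the points of $Q$, since no two values of the field are proportional.

We claim that some three of the $g_i$ map $Q$ onto a set of positive measure in $\mathbb R^3$. The argument goes back to Nöbeling. By compactness there are $d\ge3$ and $\varepsilon>0$ such that

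$$
\max_{i\le d}|g_i(y)-g_i(y')|>2\varepsilon
$$

whenever $y$ and $y'$ lie on opposite faces of $Q$. Suppose the claim is false. Then almost every translate of the cubic grid of mesh $\varepsilon$ in $\mathbb R^d$ has all its faces of codimension at least 3 disjoint from $(g_1,\dots,g_d)(Q)$.

In the barycentric subdivision of such a grid, take the open stars of the centers of the faces of codimension 0, 1 and 2. They cover the image of $Q$, and no point belongs to more than three of them. Each has diameter at most $2\varepsilon$ in the maximum norm. Their preimages form a finite open cover of $Q$ in which no set meets two opposite faces. By Lebesgue's covering theorem [13], some point belongs to four sets of such a cover. This contradiction proves the claim.

Renumber so that $E=(g_1,g_2,g_3)(Q)$ has positive measure. For $p\in E$, let $y(p)$ be the lexicographically least preimage of $p$; this is a Borel function. Put

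$$
\zeta(p)=\xi_{y(p)}/h_0(y(p))\quad(p\in E),\qquad \zeta(p)=0\quad(p\notin E).
$$

The function $\zeta:\mathbb R^3\to\mathcal H$ is bounded and has compact support. On $E$ it satisfies $\langle\zeta(p),h_0\rangle=1$ and $\langle\zeta(p),h_i\rangle=p_i$, $i=1,2,3$.

*Step 2. A normal derivative.* For a unit vector $e\in\mathbb R^3$, let $R_e(t)$ be the integral of $\zeta$ over the plane $p\cdot e=t$. The Fourier transform of $R_e$ is $\tau\mapsto\hat\zeta(\tau e)$. Polar coordinates and Plancherel's theorem give

$$
\int_{|e|=1}\int_{\mathbb R}\tau^2\|\hat\zeta(\tau e)\|^2\,d\tau\,de=2\int_{\mathbb R^3}\|\hat\zeta\|^2<\infty. \tag{5}
$$

This is where dimension three is needed. Fix $e$ for which the inner integral is finite. Then $R_e$ agrees almost everywhere with a continuous function $R$ that is differentiable in norm almost everywhere.

The function $\alpha(t)=\langle R(t),h_0\rangle$ is continuous, and its integral is the measure of $E$. Choose $t_0$ such that $R'(t_0)$ exists and $\alpha(t_0)>0$. Put

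$$
u=e_1h_1+e_2h_2+e_3h_3-t_0h_0,
$$

so that $\langle u,\zeta(p)\rangle=p\cdot e-t_0$ on $E$. Let $E_\eta=\{p\in E:|p\cdot e-t_0|\le\eta\}$, and define

$$
D_\eta=\frac1{\eta^2}\int_{E_\eta}\operatorname{sign}(p\cdot e-t_0)\,\zeta(p)\,dp
=\frac1{\eta^2}\int_0^\eta\big(R(t_0+t)-R(t_0-t)\big)\,dt .
$$

As $\eta\to0$,

$$
D_\eta\to R'(t_0),\qquad
\langle u,D_\eta\rangle=\frac1{\eta^2}\int_{-\eta}^{\eta}|t|\,\alpha(t_0+t)\,dt\to\alpha(t_0). \tag{6}
$$

*Step 3. The design.* The measure of $E_\eta$ is $O(\eta)$. Hence $D_\eta$ is the expectation of a multiple of $\xi_{y(p)}$ of norm at most $C/\eta$, where $p$ is uniform on $E_\eta$. The mean of $k$ independent copies deviates from $D_\eta$ by at most $C/(\eta\sqrt k)$ in mean square. Fix a realization $v$ with at most this deviation, and let $X_k$ consist of the corresponding points $y(p)$.

Take $\eta=C_1/\sqrt k$ with a large constant $C_1$. By (6), for large $k$ the norm of $v$ is bounded and $\langle u,v\rangle\ge\alpha(t_0)/2$. Since $v\in H(X_k)$, there are positive constants $a$ and $C_2$ such that

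$$
\|P_{X_k}u\|\ge a,\qquad \max_{y\in X_k}|u(y)|\le C_2/\sqrt k,\qquad X_k\subset Q. \tag{7}
$$

If $\sum|w_y|\le c\sqrt k$, then $|\langle u,\sum w_y\xi_y\rangle|\le cC_2$. For small $c$, Lemma 1 gives the required inequality. Since $s^2(x\mid X)\le\max_A\|\xi_x\|^2$, it contradicts (2) for small $\varepsilon$. ∎

**REMARK 1.** Theorem 2 does not restrict the number of values used. Thus, for $n\ge3$, no rule of averaging with nonnegative weights summing to one reproduces the conditional means of any model for all designs.

The next example, which rests on a known truncation estimate, shows that the condition $n\ge3$ is necessary. Let $W_y$, $y\in\mathbb R^2$, be the centered Gaussian field with $W_0=0$ and $\mathbf E(W_y-W_z)^2=|y-z|^{1/2}$.

**THEOREM 3.** *If $A\subset\mathbb R^2$ and $0\notin A$, then $W$ is stably almost Markov on $A$. Hence stably almost Markov models exist if and only if $n\le2$.*

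**PROOF.** Let $x\notin X$. Add the origin to $X$, and give it the weight that makes the sum of the weights equal to one. The increments of $W$ are stationary and self-similar. So, up to a common factor, the prediction error is distributed as $\sum w_iW_{y_i}$, where the $y_i$ are the rescaled positions relative to $x$ and $\min|y_i|=1$.

Comparison of covariances shows that $W_y$ and $|y|^{1/2}W_{y/|y|^2}$ have the same law. Put $z_i=y_i/|y_i|^2$ and $v_i=w_i|y_i|^{1/2}$, so that $|w_i|\le|v_i|$. The problem is now to minimize $\|\sum v_iW_{z_i}\|$ subject to $\sum v_ig(z_i)=1$, where $g(z)=|z|^{1/2}$. The set $Z=\{z_i\}$ lies in the closed unit disc.

By the spectral representation of $W$, the space $\mathcal H$ on this disc consists of the functions of Sobolev class $H^{5/4}$ that vanish at 0, with an equivalent norm. It contains $g$. The minimum is therefore $1/\|P_Zg\|$, and $\|P_Zg\|\ge1$ because some $|z_i|=1$. If $\hat g\in H(Z)$ and $\|\hat g-P_Zg\|\le\varepsilon<1$, then $\langle\hat g,g\rangle\ge1-\varepsilon$. Moreover, $\hat g/\langle\hat g,g\rangle$ attains the minimum up to the factor $(1-\varepsilon^2)^{-1/2}$. It suffices to find such a $\hat g$ whose number of terms and sum of absolute coefficients are bounded independently of $Z$.

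Suppose that the bound $N$ fails for a set $Z_N$, $N=1,2,\dots$. Along a subsequence, $Z_N$ converges in the Hausdorff metric to a compact set $Z$. The function $f=g-P_Zg$ vanishes on $Z$, so

$$
f_\delta=f+\tfrac12\big(|f-\delta|-|f+\delta|\big)
$$

vanishes in a neighborhood of $Z\cup\{0\}$. By [14], $\||\phi|\|_{H^s}\le C\|\phi\|_{H^s}$ for $1<s<3/2$. Hence $f_\delta$ is bounded in $\mathcal H$ and tends weakly to $f$ as $\delta\to0$. By Mazur's lemma, $f$ is a norm limit of functions that vanish near $Z$. Thus $P_{Z_N}f\to0$.

Mean-square continuity gives $P_{Z_N}P_Zg\to P_Zg$, and therefore $P_{Z_N}g\to P_Zg$. Approximate $P_Zg$ within $\varepsilon/2$ by one finite combination of values on $Z$, and move its points to nearest points of $Z_N$. For large $N$ this contradicts the choice of $Z_N$. ∎

## 5. HOMOGENEOUS FIELDS

Large weights allow a few close points to produce a derivative, so Theorem 2 does not settle the case of arbitrary weights. We now settle it for homogeneous fields. Let $\xi$ be defined on $\mathbb R^n$, with covariance $\int e^{i\omega\cdot(x-y)}F(d\omega)$. Assume that $F$ is *not singular*, that is, it has a nonzero absolutely continuous part. Then $F$ dominates a positive multiple of Lebesgue measure on some bounded set $\Omega$ of positive measure. We identify $\xi_y$ with $e^{i\omega\cdot y}\in L^2(F)$. Translations act as isometries.

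A *cluster of size $r$* is a sequence of $r$-point sets $C_j$ whose labeled points converge. Let $B$ be the set of limits. The cluster is called *plain* if every weak limit point of every bounded sequence $v_j\in H(C_j)$ lies in $H(B)$.

**LEMMA 2.** *Let $F$ be not singular, let $C_j$ be a cluster of size $r$, and let $v_j\in H(C_j)$ be bounded. Then every weak limit point of $v_j$ has the form*

$$
\sum_{b\in B}p_b(\omega)e^{i\omega\cdot b},\qquad \deg p_b<r, \tag{8}
$$

*with polynomials $p_b$. If only one point of $C_j$ tends to $b$, then its coefficient in $v_j$ is bounded.*

**PROOF.** Let $r_b$ points tend to $b$. We use the Kergin polynomial $K_{jb}\phi$ of $\phi(y)=e^{i\omega\cdot y}$ at these points. It has degree less than $r_b$ and interpolates $\phi$ at the points. By its integral representation [15], it tends to the Taylor polynomial of $\phi$ at $b$, locally uniformly in $\omega$. Thus

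$$
v_j(\omega)=\sum_{b\in B}\ell_{jb}(K_{jb}\phi),
$$

where $\ell_{jb}$ is the corresponding combination of point evaluations, regarded as a functional on the polynomials of degree less than $r_b$.

Suppose that $L_j=\max_b\|\ell_{jb}\|$ is unbounded. Then a subsequence of $v_j/L_j$ tends to zero in $L^2(F)$, and locally uniformly to a function (8) in which some $p_b\ne0$. Such a function is analytic and not identically zero, so it cannot vanish almost everywhere on $\Omega$. Hence $L_j$ is bounded. Both assertions follow, since the weak limit agrees with the pointwise limit along a subsequence. ∎

**THEOREM 4.** *Let $n\ge3$, and let the model be homogeneous, with a spectral measure that is not singular. There is $c>0$ such that for every $N$ there are a design $X$ and a point $x\in A$ with*

$$
s^2(x\mid Y)\ge s^2(x\mid X)+c\qquad\text{for all }Y\subset X,\ |Y|\le N .
$$

*In particular, the model is not almost Markov.*

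**PROOF.** It suffices to find $u\in\mathcal H$ and $a>0$ such that, for all $N$ and $\varepsilon>0$, some design $X$ satisfies

$$
\|P_Xu\|\ge a,\qquad \|P_Yu\|\le\varepsilon\quad\text{for all }Y\subset X,\ |Y|\le N. \tag{9}
$$

Indeed, Lemma 1 then applies to $\hat\xi=P_Y\xi_x$. Three cases are distinguished.

*Case 1: $\int|\omega|^2F(d\omega)<\infty$.* The map $x\mapsto\xi_x$ is continuously differentiable and has a Lipschitz constant $L$. Take an interior point $z$ of $A$, and put $u=\partial_1\xi_z/\|\partial_1\xi_z\|^2$. Then $u(z)=0$, and $\partial_1u\ge1/2$ in a ball about $z$ contained in $A$. By the implicit function theorem, $u$ has infinitely many zeros in the concentric ball of half the radius. Take $k$ of them, $z_1,\dots,z_k$.

Let $\sigma_i$ be the distance from $\xi_{z_i}$ to the span of the other $k-1$ values, and let $d_i$ be the corresponding normalized residual. Averaging over signs shows that $\|\sum\pm d_i\|\ge\sqrt k$ for some signs. Let $v=\sum a_i\xi_{z_i}$ be the unit vector in the direction of this sum. Since $a_i\sigma_i=\langle v,d_i\rangle$,

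$$
\Lambda=\sum|a_i|\sigma_i\ge\sqrt k .
$$

Obtain $y_i$ by shifting the first coordinate of $z_i$ by $\operatorname{sign}(a_i)\sigma_i/\Lambda$, and put $X=\{y_i\}$. For large $k$ these points remain in the ball. The vector $v'=\sum a_i\xi_{y_i}$ satisfies $\|v'\|\le1+L$ and $\langle u,v'\rangle\ge1/2$. Hence $\|P_Xu\|\ge1/(2+2L)$.

Now let $w'=\sum b_i\xi_{y_i}$ have at most $N$ terms, and put $w=\sum b_i\xi_{z_i}$. Then $|b_i|\sigma_i\le\|w\|$, so $\|w'-w\|\le LN\|w\|/\sqrt k$. Since $w\perp u$, we obtain (9) for large $k$.

*Case 2: all clusters with $B$ in the interior of $A$ are plain.* Take $u$ and $X_k$ from (7). If (9) fails for all large $k$, there are $Y_k\subset X_k$ with $|Y_k|\le N$ and $\|P_{Y_k}u\|>\varepsilon$. Along a subsequence, $Y_k$ is a cluster and $P_{Y_k}u$ has a weak limit $v\in H(B)$. Then $\langle u,v\rangle\ge\varepsilon^2$. But $u$ vanishes on $B$ by (7), a contradiction.

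*Case 3: $\int|\omega|^2F(d\omega)=\infty$, and some cluster with $B$ in the interior of $A$ is not plain.* We weaken this cluster until it carries very little information, and then combine many translates of it.

Take such a cluster $C_j$ of the least size $r$. Let $G$ be the space of elements of $\mathcal H$ that have the form (8) and are orthogonal to $H(B)$. It has finite dimension. By Lemma 2, the weak limits associated with any cluster of size $r$ and limit set $B$ lie in $H(B)\oplus G$. Let $\Pi$ be the orthogonal projection onto $G$, and put $\Theta(C)=\|\Pi P_C\|$. After passing to a subsequence, $\Theta(C_j)\ge\theta_0>0$.

*(a) Weakening the cluster.* By Lemma 2, at least two points of $C_j$ tend to the same $b\in B$. Delete one of them. The remaining cluster $C_j^-$ has limit set $B$ and is plain by minimality. For a fixed $y\notin B$, Lemma 2 shows that the weak limits associated with $C_j^-\cup\{y\}$ lie in $H(B\cup\{y\})$. Hence

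$$
\limsup_j\Theta(C_j^-\cup\{y\})\le\Theta(B\cup\{y\}).
$$

By Fatou's lemma, $\|\xi_y-\xi_b\|/|y-b|\to\infty$ as $y\to b$ along some coordinate direction. The normalized increment $(\xi_y-\xi_b)/\|\xi_y-\xi_b\|$ then tends to zero pointwise in $\omega$, hence weakly. Together with $H(B)$ it spans $H(B\cup\{y\})$, so $\Theta(B\cup\{y\})\to0$. We may therefore choose $y_j\to b$ so slowly that $\Theta(C_j^-\cup\{y_j\})\to0$.

Move the deleted point to $y_j$ along a path that avoids $C_j^-$ and lies in a ball shrinking to $b$. The value of $\Theta$ changes continuously along the path. Consequently, for every small $\theta>0$ there is a cluster of size $r$ with limit set $B$, again denoted by $C_j$, such that $\Theta(C_j)=\theta$.

Let $\gamma_j\in G$ be a unit eigenvector of $\Pi P_{C_j}\Pi$ with eigenvalue $\theta^2$, and put $d_j=P_{C_j}\gamma_j/\theta$. Then $\|d_j\|=1$ and $\Pi d_j=\theta\gamma_j$. For $f\in H(B)$ we have $P_{C_j}f\to f$, whence $\langle d_j,f\rangle\to0$. Along a subsequence, therefore,

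$$
d_j\in H(C_j),\qquad d_j\to\theta g_\theta\ \text{ weakly},\qquad g_\theta\in G,\quad\|g_\theta\|=1. \tag{10}
$$

*(b) The effect of one weakened cluster.* Let $\theta\le1/2$, let $S$ be a finite set disjoint from $B$, and let $u$ be any element of $H(\mathbb R^n)$. We claim that

$$
\limsup_j\|P_{S\cup C_j}u\|\le\|P_{S\cup B}u\|+2\theta\|u\|. \tag{11}
$$

Consider unit vectors $w_j=s_j+v_j$, with $s_j\in H(S)$ and $v_j\in H(C_j)$. By Lemma 2, $s_j$ is bounded. Along a subsequence, $s_j\to s$ in norm and $v_j\to f+g$ weakly, where $f\in H(B)$ and $g\in G$. Put $w=s+f+g$, and choose $f_j\in H(C_j)$ with $f_j\to f$. Then

$$
\limsup\|v_j-f_j-g\|=\limsup\|w_j-w\|\le1 .
$$

It follows that $\|g\|=\lim\|\Pi(v_j-f_j)\|\le\theta(1+\|g\|)$, so $\|g\|\le2\theta$. Thus $\|w\|\le1$, and $w$ lies within $2\theta$ of $H(S\cup B)$. This proves (11). By homogeneity, (10) and (11) also hold for translates of the cluster.

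*(c) The choice of $u$.* Let $\theta\to0$ along a sequence for which $g_\theta\to g_0$. The unit vector $g_0\in G$ has the form (8), and some $p_b$ is nonconstant. Choose a unit vector $e$ that is not parallel to a difference of two points of $B$, and such that $\omega\cdot e$ does not divide the leading homogeneous part of this $p_b$. Put $\Gamma=B+[0,\delta]e$, with $\delta>0$ so small that $\Gamma$ is interior to $A$.

We claim that $g_0\notin H(\Gamma)$. Otherwise $g_0$ is the limit, almost everywhere on $\Omega$, of functions of the form $\sum_b\psi_b(\omega\cdot e)e^{i\omega\cdot b}$. By Fubini's theorem, the convergence holds on a subset of positive measure of some hyperplane $\omega\cdot e=\mathrm{const}$. On this subset the approximants lie in the finite-dimensional span of the functions $e^{i\omega\cdot b}$, and hence so does $g_0$. By analyticity this holds on the whole hyperplane. That is impossible, because the exponents remain distinct on the hyperplane and $p_b$ remains nonconstant.

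Put $u=g_0-P_\Gamma g_0$. Then $u\in\mathcal H$, $u$ vanishes on $\Gamma$, and $\langle u,g_0\rangle=\|u\|^2>0$.

*(d) The design.* Fix a small $\theta$ from the sequence, and let $M=\lceil\theta^{-2}\rceil$. Choose distinct $t_1,\dots,t_M\in[0,\delta]$ so small that the translates $g^i$ of $g_\theta$ by $t_ie$ satisfy $\langle u,g^i\rangle\ge\|u\|^2/2$. The sets $B_i=B+t_ie$ are disjoint.

Let $X_i$ and $d^i$ be the translates of $C_{j_i}$ and $d_{j_i}$ by $t_ie$. By (10) and (11), we can choose $j_1,\dots,j_M$ successively so that the $X_i$ lie in disjoint neighborhoods of the $B_i$ in $A$, and:

- $|\langle d^i-\theta g^i,f\rangle|\le\theta^2$ whenever $f$ is $u$, any $g^l$, or $d^l$ with $l<i$;
- $\|P_{S\cup X_i}u\|\le\|P_{S\cup B_i}u\|+3\theta\|u\|$ whenever $S$ is a union of some sets $X_l$, $l<i$, and some sets $B_l$, $l>i$.

Put $X=\bigcup X_i$. The first condition gives $\langle d^l,d^i\rangle\le3\theta^2$ for $l\ne i$, and hence $\|\sum d^i\|\le2M\theta$. For small $\theta$ it also gives $\langle u,\sum d^i\rangle\ge M\theta\|u\|^2/4$. Thus $\|P_Xu\|\ge\|u\|^2/8$.

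A set $Y\subset X$ with $|Y|\le N$ lies in a union of at most $N$ sets $X_i$. Replace these by the sets $B_i$, from the largest index to the smallest, using the second condition. Since $u$ vanishes on all $B_i$, we obtain $\|P_Yu\|\le3N\theta\|u\|$. As $\theta$ can be arbitrarily small, (9) follows. ∎

**REMARK 2.** The expected Kullback–Leibler divergence of the conditional law of $\xi_x$ given $X$ from that given $Y\subset X$ is $\frac12\ln\big(s^2(x\mid Y)/s^2(x\mid X)\big)$. Theorem 4 therefore limits the accuracy of the whole conditional distribution, from which selection criteria are computed.

## 6. SIMPLICIAL PARTITIONING

By Theorem 1, an exact Markov property requires a restriction on the designs. We show that the partitioning rule preferred in [2] provides a sufficient restriction, if the partitions are kept conforming.

Let $A$ be a polytope with a triangulation $\mathcal T_0$. A simplex is divided into two by bisecting its longest edge. Ties are resolved by one fixed linear order on segments. A finite partition of $A$ into initial simplices and their descendants is *conforming* if any two of its simplices meet in a common face or not at all.

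After $g$ generations, diameters are reduced at least by the factor $(\sqrt3/2)^{\lfloor g/n\rfloor}$ [16]. The shapes remain regular for $n=2$ [17], but may degenerate for $n\ge3$ [18,19].

Assign a positive coefficient $c_{ab}=c_{ba}$ to every edge $[a,b]$ of $\mathcal T_0$, and put $c_{aa}=0$. When $[a,b]$ is bisected at $v$, each new edge $[v,w]$ receives the coefficient

$$
c_{vw}=\tfrac12(c_{aw}+c_{bw}). \tag{12}
$$

This includes $w=a$ and $w=b$. For a simplex $S$ with vertices $\omega_0,\dots,\omega_n$ and barycentric coordinates $\nu_i(x)$, define

$$
q_S(x)=\sum_{i<j}c_{\omega_i\omega_j}\,\nu_i(x)\,\nu_j(x). \tag{13}
$$

If $c_{ab}=\sigma_0^2|a-b|^2$ on the initial edges, then $q_S(x)=\sigma_0^2(D_S^2-|x-x_S|^2)$ on each initial simplex, where $x_S$ and $D_S$ are its circumcenter and circumradius. This is the variance postulated in [2] for a regular simplex.

**THEOREM 5.** *Let $n\ge1$. Let positive initial coefficients and a centered Gaussian law of the values at the vertices of $\mathcal T_0$ be given. There is a centered, mean-square continuous Gaussian field on $A$, with this law at those vertices, that has the following property. For every conforming partition with vertex set $V$, every simplex $S$ of the partition, and every $x\in S$,*

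$$
P_V\xi_x=\sum_{i=0}^n\nu_i(x)\,\xi_{\omega_i},\qquad s^2(x\mid V)=q_S(x). \tag{14}
$$

*Its law is already determined by the first equality for all conforming partitions and the second for $\mathcal T_0$. If the ratios of diameter to inradius of all descendants are bounded, then the field has continuous sample functions.*

**PROOF.** *Step 1. The construction.* As in [20], obtain $\mathcal T_l$ from $\mathcal T_{l-1}$ by bisecting the longest edge $[a,b]$ of the whole partition, in all simplices that contain it. These partitions are conforming, and (12) defines their coefficients unambiguously. Only finitely many descendants have diameter above a given positive bound. Hence the mesh of $\mathcal T_l$ tends to zero, and every descendant is divided at some step.

Let $v_l$ be the new vertex, and put $\sigma_l^2=c_{ab}/4$. Let $\phi_l$ be the function that is linear on the simplices of $\mathcal T_l$, equals one at $v_l$, and vanishes at the other vertices. Let $q_l$ be given by (13) on the simplices of $\mathcal T_l$. Then

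$$
q_{l-1}=q_l+\sigma_l^2\phi_l^2. \tag{15}
$$

To verify this, write $a=\omega_0$, $b=\omega_1$, and consider the half in which $v_l$ replaces $\omega_0$. Let $\mu_i$ be its barycentric coordinates. Then $\nu_0=\mu_0/2$, $\nu_1=\mu_1+\mu_0/2$, and $\nu_i=\mu_i$ for $i\ge2$. Substitution in (13) gives

$$
\frac{c_{01}}4\mu_0^2+\sum_{j\ge1}\frac{c_{0j}+c_{1j}}2\,\mu_0\mu_j+\sum_{1\le i<j}c_{ij}\,\mu_i\mu_j ,
$$

which is (15), since $\mu_0=\phi_l$. On undivided simplices $\phi_l=0$.

Next we show that $q_l\to0$ uniformly. Let $\gamma(S)$ be the largest coefficient of $S$. Induction using (12) shows that every edge $[v,w]$ of a descendant of $S$ satisfies

$$
c_{vw}\le\sum_{i,j}c_{\omega_i\omega_j}\nu_i(v)\nu_j(w)\le\gamma(S)\Big(1-\sum_i\nu_i(v)\nu_i(w)\Big).
$$

Since $\sum\nu_i(v)^2\ge1/(n+1)$, every sufficiently small descendant $S'$ satisfies

$$
\gamma(S')\le\Big(1-\frac1{2n+2}\Big)\gamma(S). \tag{16}
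$$

Each $\mathcal T_l$ is finite and the mesh tends to zero, so repeated use of (16) proves the claim.

Let $\xi^0$ be the piecewise linear interpolant of the initial values. Let $Z_l$ be independent standard Gaussian variables, independent of $\xi^0$. Put

$$
\xi_x=\xi^0_x+\sum_{l\ge1}\sigma_lZ_l\phi_l(x). \tag{17}
$$

By (15), $\sum_{l>L}\sigma_l^2\phi_l^2=q_L$. Hence (17) converges in mean square uniformly in $x$, and its sum is mean-square continuous.

*Step 2. An arbitrary conforming partition.* Fix $l$ and a simplex $S$ of the partition. There are two possibilities.

(i) $S$ is not divided in the first $l$ steps. Then $S$ lies in a simplex $S'$ of $\mathcal T_l$, and $\phi_l$ is linear on $S$. If $\phi_l$ is not identically zero on $S$, then $v_l$ is a vertex of $S'$. Since $S'$ is a union of simplices of the partition, $v_l\in V$.

(ii) $S$ is divided in one of the first $l$ steps. Then its vertices belong to $\mathcal T_{l-1}$, and $\phi_l$ vanishes at them. If $\phi_l$ is not identically zero on $S$, then $v_l$ lies in $S$ and is not one of its vertices. By conformity, $v_l\notin V$.

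Thus $\phi_l$ is linear on every simplex of the partition if $v_l\in V$, and it vanishes on $V$ otherwise. So $\xi^0$ and the terms of (17) with $v_l\in V$ add up to the piecewise linear interpolant of $\xi$ on $V$. The remaining terms are independent of the values on $V$. This proves the first equality in (14).

Let $S$ be divided at step $L+1$. On $S$, the remainder consists exactly of the terms of type (ii), that is, those with $l>L$. Its variance is $q_L=q_S$.

*Step 3. Uniqueness.* Suppose that a mean-square continuous centered Gaussian field satisfies the first equality in (14) for all $\mathcal T_l$. The differences of its successive conditional means have the form $\zeta_l\phi_l$, where the $\zeta_l$ are independent of each other and of the initial values. The conditional means converge to the field, so

$$
q_0=\sum_l(\mathbf E\zeta_l^2)\,\phi_l^2 .
$$

Since $\phi_l(v_l)=1$ and $\phi_l(v_j)=0$ for $j<l$, evaluation at $v_1,v_2,\dots$ determines all $\mathbf E\zeta_l^2$.

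*Step 4. Sample functions.* If the shapes remain regular, (16) holds after a fixed number of generations. Then $\sigma_l\le C\rho^g$, with $\rho<1$, whenever step $l$ divides a simplex of generation $g$. There are $O(2^g)$ such simplices. By the Borel–Cantelli lemma, the corresponding $|Z_l|$ are almost surely $O(\sqrt{g+1})$, uniformly. Each point lies in a nested chain of simplices, one of each generation, and only the divisions of these simplices contribute to (17) at that point. Hence (17) converges uniformly with probability one. ∎

**REMARK 3.** By the uniqueness assertion, (12) is the only update of the initial variance that is compatible with conditioning. It differs from the rescaling by the average edge length used in [2]. For example, a median of an equilateral triangle with coefficients $c$ receives the coefficient $c$, while the halves of the bisected side receive $c/2$. For $n=1$, (17) is Lévy's construction of the Brownian bridge.

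## 7. SELECTION

The P-algorithm of [2] selects a simplex by maximizing the probability that $\xi_x<z$, where $z$ is below all known function values. Consider the field of Theorem 5 and a conforming partition. Let $\varphi_i$ be the values at the vertices of $S$, and put $a_i=\varphi_i-z>0$. Let $C_S$ be the matrix of the coefficients of $S$, and let $\Phi$ be the standard Gaussian distribution function. By (14), the conditional probability of this event, given all the trials, is

$$
p(x)=\Phi\Big(-\frac{a\cdot\nu(x)}{\sqrt{q_S(x)}}\Big),\qquad x\in S,
$$

with $p=0$ at the vertices. The explicit solution found in [2] for a regular simplex extends to every descendant.

**THEOREM 6.** *Let the initial coefficients be $c_{ab}=\sigma_0^2|a-b|^2$. Then $p$ has exactly one local maximum on $S$. If the system $C_S\mu=a$ has a solution with positive components, then the maximum point has barycentric coordinates $\mu/\sum\mu_i$.*

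**PROOF.** On an initial simplex, $t^TC_St=-2\sigma_0^2|\sum t_i\omega_i|^2<0$ whenever $t\ne0$ and $\sum t_i=0$. By (12), the quadratic form of a half is the average of the form of its parent at $t$ and at $(0,t_0+t_1,t_2,\dots,t_n)$. So the strict inequality is inherited, and $q_S$ and $\sqrt{q_S}$ are strictly concave.

Hence $\sqrt{q_S}-\kappa\,a\cdot\nu$ is strictly concave for every $\kappa$. It follows that $\sqrt{q_S}/(a\cdot\nu)$ has exactly one local maximum, and that an interior stationary point must be this maximum. The gradient of $\nu^TC_S\nu/(a\cdot\nu)^2$ vanishes when $C_S\nu$ is proportional to $a$. ∎

## 8. CONCLUSIONS

For arbitrary trial points, the Markov property of the Wiener process cannot be carried over to any continuous nondegenerate Gaussian field of two or more variables. Its approximate version with bounded weights can be carried over to the plane, and to no higher dimension. For $n\ge3$ and homogeneous fields with a nonsingular spectral measure, the approximate version fails even with unbounded weights. We have not decided the case of general inhomogeneous fields, or singular spectral measures, with unbounded weights. The lower bounds concern the worst designs, which a particular algorithm may avoid.

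On conforming longest-edge bisection partitions, a linear mean and a quadratic variance are the exact conditional characteristics of one Gaussian field, in every dimension. The selection criterion is then computed from a single simplex and has one local maximum there. The price is the additional trials needed to keep the partition conforming.

## REFERENCES

1. H.J. Kushner, A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise, *J. Basic Eng.* **86**, 97–106 (1964).
2. A. Žilinskas and J. Žilinskas, Global optimization based on a statistical model and simplicial partitioning, *Computers Math. Applic.* **44**, 957–967 (2002).
3. A.V. Vecchia, Estimation and model identification for continuous spatial processes, *J. Roy. Statist. Soc. B* **50**, 297–312 (1988).
4. M.L. Stein, The screening effect in kriging, *Ann. Statist.* **30**, 298–323 (2002).
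5. M.L. Stein, When does the screening effect hold?, *Ann. Statist.* **39**, 2795–2819 (2011).
6. F. Schäfer, T.J. Sullivan and H. Owhadi, Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity, *Multiscale Model. Simul.* **19**, 688–730 (2021).
7. C. Fefferman, A. Israel and G.K. Luli, The structure of Sobolev extension operators, arXiv:1206.1979 (2012).
8. J.C. Mairhuber, On Haar's theorem concerning Chebychev approximation problems having unique solutions, *Proc. Amer. Math. Soc.* **7**, 609–615 (1956).
9. L. Schwartz, Sur une propriété de synthèse spectrale dans les groupes non compacts, *C. R. Acad. Sci. Paris* **227**, 424–426 (1948).
10. H.P. McKean, Brownian motion with a several-dimensional time, *Theory Probab. Appl.* **8**, 335–354 (1963).
11. L.D. Pitt and R.S. Robeva, On the sharp Markov property for Gaussian random fields and spectral synthesis in spaces of Bessel potentials, *Ann. Probab.* **31**, 1338–1376 (2003).
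12. A. Fournier, D. Fussell and L. Carpenter, Computer rendering of stochastic models, *Comm. ACM* **25**, 371–384 (1982).
13. W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press (1941).
14. G. Bourdaud and Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, *J. Funct. Anal.* **97**, 351–360 (1991).
15. C.A. Micchelli, A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation, *Rocky Mountain J. Math.* **10**, 485–497 (1980).
16. B. Kearfott, A proof of convergence and an error bound for the method of bisection in $\mathbb R^n$, *Math. Comp.* **32**, 1147–1153 (1978).
17. I.G. Rosenberg and F. Stenger, A lower bound on the angles of triangles constructed by bisecting the longest side, *Math. Comp.* **29**, 390–395 (1975).
18. S. Korotov, The longest-edge bisection algorithm may produce degenerating tetrahedra, arXiv:2608.23139 (2026).
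19. K.A. Adiprasito, D. Kalmanovich and Y. Solomon, Degenerating orbits of the Longest Edge Bisection process, arXiv:2609.08846 (2026).
20. A. Hannukainen, S. Korotov and M. Křížek, On numerical regularity of the face-to-face longest-edge bisection algorithm for tetrahedral partitions, *Sci. Comput. Program.* **90**, 34–41 (2014).
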